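\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\UI}{\operatorname{UI}}
\newcommand{\coll}{\operatorname{coll}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\indep}{\perp\!\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Markov-Based Unique Information on Finite Alphabets Has a Square-Root Approximation Threshold under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
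\maketitle

\begin{abstract}
Gurushankar, Venkatesh and Grover measure unique information by the largest $I(T;X)$ over variables $T$ that are computed from a message $M$ and are independent of $Y$. They give a closed form when all four variables are jointly Gaussian. We determine how far efficient solutions can be extended to finite alphabets. A randomized polynomial-time algorithm finds a $T$, exactly independent of $Y$, whose information is within a factor $O(\sqrt{|\cX|}\log^2(|\cM||\cX|))$ of the optimum. Under the randomized Exponential Time Hypothesis (ETH), the exponent $1/2$ cannot be lowered. For any fixed $0<\epsilon<1/2$, no polynomial-time algorithm can then tell unique information at least $\frac{\epsilon}{10}\log|\cX|$ from unique information at most $|\cX|^{-1/2+\epsilon}$. Assuming only $\mathrm{P}\neq\mathrm{NP}$, we rule out every constant factor and every constant additive error for deterministic polynomial-time algorithms.
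\end{abstract}

\section{Introduction}

Suppose that an engineer is given the joint probability table of a decision $M$, features $X$ and a protected attribute $Y$. The task is to post-process $M$ into a new decision $T$ that is independent of $Y$ and is as informative as possible about $X$. Gurushankar, Venkatesh and Grover~\cite{GVG} proposed the best attainable $I(T;X)$ as a measure $\UI$ of the information about $M$ that is unique to $X$. How well can the engineer solve this problem in polynomial time?

The question also matters for the Partial Information Decomposition (PID) of Williams and Beer~\cite{WB}. A choice of $\UI$ fixes a redundancy $R_X$ and a synergy $S_X$ through
\begin{equation}\label{eq:pid}
I(M;X)=R_X+\UI,\quad I(M;X|Y)=S_X+\UI .
\end{equation}
The measure of Bertschinger et al.~\cite{BROJA} is the value of a convex program, but it does not come with a variable that carries the unique information. The measure of~\cite{GVG} does come with one. That paper finds the variable when $M,X,Y$ are jointly Gaussian and $T$ is required to be jointly Gaussian with them, and it works through four binary examples. It gives no method for general finite distributions.

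For finite alphabets and rational probability tables, we prove three results.
\begin{enumerate}
\item A randomized polynomial-time algorithm constructs a $T$ that is optimal up to a factor $O(\sqrt{|\cX|}\log^2(|\cM||\cX|))$ (Theorem~\ref{thm:alg}).
\item Under randomized ETH, no polynomial-time algorithm achieves a factor $|\cX|^{1/2-\epsilon}$, even if it only has to estimate the value (Theorem~\ref{thm:eth}). Under the same assumption, the trivial additive error $\log|\cX|$ is optimal up to a constant factor, for each of $\UI$, $R_X$ and $S_X$.
\item For every constant $L>1$, it is NP-hard to distinguish $\UI\geq L$ from $\UI\leq 1/L$ (Theorem~\ref{thm:np}).
\end{enumerate}
Under these assumptions, the Gaussian formula of~\cite{GVG} therefore has no efficiently computable counterpart for finite alphabets, even a roughly accurate one.

The same optimization is studied under the name of perfect privacy. Rassouli and G\"und\"uz~\cite{RG} write it as a linear program with one column for each vertex of a polytope, so the program can be exponentially large. The closest hardness results we know are recent. Coban, Shkel and Telatar~\cite{CST} prove that perfect functional representability is NP-complete. In our notation, this is the problem of deciding whether $\UI=H(M|Y)$ exactly, when $X=M$. Bruno and Vaccaro~\cite{BV} prove NP-hardness of the information bottleneck and of the privacy funnel, the latter for an additive error that decreases as the inverse square of the alphabet size. Theorem~\ref{thm:np} gives arbitrary constant gaps for $\UI$ under the same complexity assumption, and Theorem~\ref{thm:eth} gives gaps of optimal order. We know of no earlier worst-case approximation guarantee for $\UI$.

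A related geometric problem is to maximize a Euclidean norm over a polytope, where constant-factor approximation is NP-hard~\cite{Brieden}. With only oracle access to a body in $\R^d$, the best ratio for the squared norm has order $d/\log d$~\cite{BGKKLS}. Our algorithm reaches a square root by using the defining inequalities themselves.

Several ingredients are borrowed. The algorithm uses products of constraints, as in Sherali and Adams~\cite{SA}, and the packing method of Garg and K\"onemann~\cite{GK}. Its rounding is related to the random perturbations of~\cite{NRT} and the reweightings of~\cite{BKS}. The lower bounds use a vector-valued Hadamard encoding from parameterized inapproximability~\cite{Lin,GLRSW}, the leftover hash argument~\cite{ILL}, and the randomization of a witness as in Feige and Kilian~\cite{FK}. The main new steps are the one-sided rounding in Lemma~\ref{lem:round} and the collision recursion~\eqref{eq:rec}. The proof of Theorem~\ref{thm:eth} does not use the PCP theorem.

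Our results have two limitations. The lower bounds are worst-case statements about exact independence, and the sharp exponent needs ETH rather than $\mathrm{P}\ne\mathrm{NP}$.

Section II gives the definitions and Section III proves the three theorems. Section IV draws consequences for the PID. The supporting lemmas are proved in the Appendix.

\section{Notation and Definitions}

\subsection{Notation}
The variables $M,X,Y$ take values in finite sets $\cM,\cX,\cY$. The input to an algorithm is the table $p(m,x,y)$ of rational numbers, written in binary. We delete symbols of probability zero and put
\[
n=|\cM|,\quad d=|\cX|,\quad \mu(m)=p(m),\quad q_x=p(x).
\]
We assume $n,d\geq2$. Logarithms are natural unless marked otherwise. For a discrete variable $Z$, or for its law, $\coll(Z)=\sum_z\Pr[Z=z]^2$ is the probability that two independent copies agree.

For $\nu\in\R^{\cM}$ define the linear functionals
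\[
u_x(\nu)=\sum_m\nu(m)\Big(\frac{p(x|m)}{q_x}-1\Big).
\]
If $M$ is given the law $\nu$, then $X$ has the law $q_x(1+u_x(\nu))$. In particular $u_x(\nu)\geq-1$. The relative entropy of this law with respect to $q$ is
\[
D(\nu)=\sum_xq_x\,\phi(u_x(\nu)),\quad \phi(u)=(1+u)\log(1+u)-u .
\]

\subsection{Unique Information and Its Approximation}

\begin{definition}[Unique information~\cite{GVG}]
The TMXY and MYXT unique informations are, respectively,
\begin{align*}
\UI&=\max\{I(T;X):\ T-M-XY,\ T\indep Y\},\\
\widehat{\UI}&=\max\{I(T;M):\ T-X-MY,\ T\indep Y\}.
\end{align*}
\end{definition}

\begin{remark}
We use the posterior form of the problem, as in~\cite{RG}. Let $\cP$ be the polytope of probability vectors $\nu$ on $\cM$ with $\sum_m\nu(m)p(y|m)=p(y)$ for all $y$. Given $T-M-XY$, we have $T\indep Y$ exactly when the posterior of $M$ given $T$ lies in $\cP$ almost surely. By Bayes' rule, every finitely supported random point of $\cP$ with mean $\mu$ is the posterior for some $T$. Hence
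\begin{equation}\label{eq:post}
\UI=\max\{\E D(\nu):\ \nu\text{ random in }\cP,\ \E\nu=\mu\}.
\end{equation}
\end{remark}

\begin{definition}[Approximation ratio]
An algorithm has ratio $\alpha$ if it returns a number in $[\UI/\alpha,\UI]$, or a channel $p(t|m)$ with $T\indep Y$ and $I(T;X)\geq\UI/\alpha$. A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

\begin{definition}[ETH~\cite{IP}]
ETH asserts that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $n_0$ variables in time $O(2^{c_0n_0})$. Randomized ETH asserts the same for bounded-error randomized algorithms.
\end{definition}

\subsection{Query Systems}
Both lower bounds pass through the following object.

\begin{definition}[Query system]
Let $f\in\{2,3\}$. A query system with answers in $\F_f^B$ consists of these rational data:
\begin{itemize}
\item a polytope $\cZ=\{\omega\in\R_{\geq0}^{\cS}:A\omega=a\}$ on which the sum of the coordinates is constant;
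\item a finite set $\mathcal I$ of queries and, for each $s\in\mathcal I$, a linear map $\omega\mapsto\omega_s$ that sends $\cZ$ to distributions on $\F_f^B$;
\item a strictly positive point $\omega^0\in\cZ$ with every $\omega^0_s$ uniform.
\end{itemize}
The system is \emph{$W$-complete} if there is a finitely supported random point $\tilde\omega\in\cZ$ such that every $\tilde\omega_s$ is a point mass, every $\E\tilde\omega_s$ is uniform, and $\E\tilde\omega\leq W\omega^0$ coordinatewise. It is \emph{$\eta$-sound} if $\E_s\coll(\omega_s)\leq\eta$ for all $\omega\in\cZ$, where $s$ is uniform on $\mathcal I$.
\end{definition}

Lemma~\ref{lem:embed} turns a query system into a distribution $p(m,x,y)$. Completeness makes $\UI$ large and soundness makes it small.

\section{Results}

\begin{theorem}\label{thm:alg}
There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given any finite rational table $p(m,x,y)$, it outputs a channel $p(t|m)$ such that $T\indep Y$ always and, with probability at least $2/3$,
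\[
I(T;X)\geq\frac{\UI}{C\sqrt d\,\log^2(nd)} .
\]
\end{theorem}

\begin{proof}
We may assume $\UI>0$. Lemma~\ref{lem:kl} maximizes $D$, over any polytope of probability vectors given by $O(n)$ inequalities, to within a factor $\alpha=O(\sqrt d\log^2(nd))$. The polytope $\cP$ has such a description once dependent equations are removed. We call the lemma polynomially many times, with enough repetitions that all calls succeed with probability $2/3$. The remaining task is to meet the constraint $\E\nu=\mu$ in~\eqref{eq:post}, which we do by the method of~\cite{GK}.

Give each $m$ a price $\lambda_m$, initially $1$, and a load, initially $0$. Put
\[
\Lambda=\sum_m\lambda_m,\qquad \cost(\nu)=\sum_m\lambda_m\frac{\nu(m)}{\mu(m)} .
\]
For any prices, we can find $\nu\in\cP$ with
\begin{equation}\label{eq:ratio}
\frac{D(\nu)}{\cost(\nu)}\geq\frac{\UI}{8\alpha\Lambda}.
\end{equation}
Indeed, an optimal random point in~\eqref{eq:post} has mean cost $\Lambda$, so some $\nu^*\in\cP$ has $D(\nu^*)/\cost(\nu^*)\geq\UI/\Lambda$. Round the prices up to powers of two, and call the resulting cost $\cost'$. For each power of two $L$ between $\min\cost'$ and $2\max\cost'$, taken over the simplex, apply Lemma~\ref{lem:kl} to $\{\nu\in\cP:\cost'(\nu)\leq L\}$ if this set is nonempty. For one such $L$ we have $\cost'(\nu^*)\leq L\leq4\cost(\nu^*)$. The point returned for this $L$ has $D(\nu)\geq D(\nu^*)/\alpha$ and $\cost(\nu)\leq4\cost(\nu^*)$. Evaluating $D$ within a factor of two and keeping the best ratio gives~\eqref{eq:ratio}.

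In round $t$, take a point $\nu_t$ satisfying~\eqref{eq:ratio}. Choose $w_t>0$ so that the numbers $f_t(m)=w_t\nu_t(m)/\mu(m)$ have maximum $1$. Add $f_t(m)$ to the load of $m$ and multiply $\lambda_m$ by $1+f_t(m)$. Stop as soon as some load reaches $h=\lceil2\log_2n\rceil$. There are at most $nh+1$ rounds, and all final loads are at most $h+1$. Only rounded prices are passed to Lemma~\ref{lem:kl}, so all numbers have polynomial length.

Round $t$ increases $\Lambda$ by $w_t\cost(\nu_t)$. By~\eqref{eq:ratio}, it therefore multiplies $\Lambda$ by at most $\exp(8\alpha w_tD(\nu_t)/\UI)$. Since $1+f\geq2^f$ on $[0,1]$, some final price is at least $2^h$. Thus
\[
2^h\leq n\exp\Big(\frac{8\alpha}{\UI}\sum_tw_tD(\nu_t)\Big).
\]
As $n\leq2^{h/2}$, we get $\sum_tw_tD(\nu_t)\geq h\UI\log2/(16\alpha)$.

Set $p(t|m)=f_t(m)/(h+1)$, and give the leftover probability to one extra symbol. The symbol $t$ has probability $w_t/(h+1)$ and posterior $\nu_t\in\cP$. Each event $\{T=t\}$ is thus independent of $Y$, and so is the complement of their union. Finally,
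\[
I(T;X)\geq\sum_t\frac{w_tD(\nu_t)}{h+1}\geq\frac{\log 2}{32\alpha}\UI .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:eth}
Fix $0<\epsilon<1/2$. Under ETH, no deterministic polynomial-time algorithm distinguishes, for all large $d$, between
\[
\UI\geq\frac{\epsilon}{10}\log d\qquad\text{and}\qquad\UI\leq d^{-1/2+\epsilon}.
\]
Under randomized ETH, no randomized one does. Both statements hold even when $X$ is a function of $M$, $|\cM|\leq2d$ and $|\cY|\leq4d$.
\end{theorem}

\begin{proof}
We encode an assignment of a 3-CNF formula in a constant number of blocks, and a query asks for a short hash of every block. For an unsatisfiable formula, local consistency forces most blocks to remain uncertain, even after conditioning on hashes. Nearly every hash then contributes its full length in collision entropy.

\emph{Constants.} Choose $k$ with $\delta:=(11/12)^k\leq\epsilon/8$. Let $g$ be any integer with $(k+2)/\sqrt g\leq\epsilon/8$, and put $r=2^{gk}$. Implied constants may depend on $\epsilon$ and $g$. Let $\Phi$ be a 3-CNF formula with $n_0=g\ell$ variables, where $\ell$ is large. Split the variables into $g$ groups of size $\ell$.

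\emph{Step 1: local assignments.} View an assignment as the linear map $z:\F_2^g\to\F_2^\ell$ that sends the basis vector $e_I$ to the values of group $I$. A linear map $z:U\to\F_2^\ell$ on a subspace $U\subseteq\F_2^g$ is \emph{legal} if it satisfies every clause all of whose groups $I$ have $e_I\in U$. A \emph{pseudo-assignment of level $v$} is a family of distributions $\pi_U$ on legal maps, one for each $U$ with $\dim U\leq v$, that is consistent under restriction.

The pseudo-assignments of level $k+2$ form a polytope with $W=O(2^{(k+2)\ell})$ coordinates. If it is empty, then $\Phi$ is unsatisfiable and we stop. Otherwise, maximize each coordinate by linear programming, and let $\pi^0$ be the average of the $W$ maximizers. Every satisfying assignment $z$ gives a point of the polytope, so
\begin{equation}\label{eq:cover}
\pi^0_U(z|_U)\geq1/W\quad\text{for all }U.
\end{equation}

A \emph{block} is a tuple $i=(a_1,\dots,a_k)\in(\F_2^g)^k$. We identify the set of blocks with $[r]$. Let $U_i$ be the span of $a_1,\dots,a_k$, and let
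\[
Z_i=(z(a_1),\dots,z(a_k))\in\F_2^{k\ell}.
\]
If $\Phi$ is unsatisfiable, Lemma~\ref{lem:pseudo} shows that every pseudo-assignment of level $k+2$ satisfies
\begin{equation}\label{eq:base}
\sum_{i\in[r]}\coll(Z_i)\leq\delta r .
\end{equation}

\emph{Step 2: the query system.} Put
\[
b=\lceil\sqrt g\,\ell/r\rceil,\quad B=rb,\quad K=\lceil k\ell/b\rceil=O(1),
\]
and let $\F$ be the field with $2^b$ elements. Pad $Z\in\F_2^{k\ell}$ with zeros and read it as $(\zeta_1,\dots,\zeta_K)\in\F^K$. For $\theta\in\F$ define $h_\theta(Z)=\sum_{j=1}^K\zeta_j\theta^j$. If $Z\neq Z'$, then $h_\theta(Z)-h_\theta(Z')$ is a nonconstant polynomial in $\theta$, so it takes any given value at most $K$ times.

The queries are the vectors $s\in\F^r$. A point $\omega\in\cZ$ specifies a distribution $\omega_{s,U}$ for each query $s$ and each $U$ with $\dim U\leq k+2$. This distribution is on pairs $(\sigma,z)$, with $\sigma\in\F^r$ and $z$ in the support of $\pi^0_U$. We impose two sets of linear constraints.
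\begin{enumerate}
\item[(a)] If $U'\subseteq U$, then restricting $z$ to $U'$ maps $\omega_{s,U}$ to $\omega_{s,U'}$.
\item[(b)] For each block $i$, the law of
\[
\big((\sigma_{i'})_{i'\neq i},\ Z_i,\ \sigma_i-h_{s_i}(Z_i)\big)
\]
under $\omega_{s,U_i}$ does not depend on $s_i$.
\end{enumerate}
By (a), the law of $\sigma\in\F^r\cong\F_2^B$ does not depend on $U$. This law is the answer $\omega_s$. Let $\omega^0_{s,U}$ be the product of the uniform law on $\F^r$ and $\pi^0_U$. Then $\omega^0$ is strictly positive and satisfies (a) and (b).

\emph{Step 3: completeness.} Suppose that $z$ satisfies $\Phi$. Draw $\rho\in\F^r$ uniformly. Let $\tilde\omega_{s,U}$ be the point mass at $(\sigma,z|_U)$, where $\sigma_i=\rho_i+h_{s_i}(Z_i)$. This point satisfies (a) and (b). Averaging over $\rho$ makes $\sigma$ uniform, so $\E\tilde\omega\leq W\omega^0$ by~\eqref{eq:cover}. The system is $W$-complete.

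\emph{Step 4: soundness.} Suppose that $\Phi$ is unsatisfiable, and fix $\omega\in\cZ$. For $J\subseteq[r]$ and $i\in[r]$ put
\begin{align*}
c_J&=\E_s\Pr[\sigma_J=\sigma'_J],\\
c_{J,i}&=\E_s\Pr[\sigma_J=\sigma'_J,\ Z_i=Z_i'],
\end{align*}
where the primed and unprimed variables are independent draws from $\omega_{s,U_i}$. By (a), $c_J$ does not depend on $i$.

Fix $s$ and a value $\tau$ of $\sigma_J$ that has positive probability. By (a), the conditional laws of $z$ given $\sigma_J=\tau$ form a pseudo-assignment of level $k+2$. Also,
\[
c_{J,i}=\E_s\sum_\tau\Pr[\sigma_J=\tau]^2\coll(Z_i\mid\sigma_J=\tau).
\]
Hence~\eqref{eq:base} gives
\begin{equation}\label{eq:sum}
\sum_{i\in[r]}c_{J,i}\leq\delta r\,c_J .
\end{equation}

Next let $i\in J$, and fix all coordinates of $s$ except $s_i$. By (b), we can draw the two copies of the triple in (b) before choosing $s_i$. If $Z_i\neq Z'_i$, then $\sigma_i=\sigma'_i$ for at most $K$ of the $2^b$ values of $s_i$. Therefore
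\begin{equation}\label{eq:rec}
c_J\leq c_{J,i}+K2^{-b}c_{J\setminus\{i\}} .
\end{equation}
If $|J|\geq2\delta r$, then~\eqref{eq:sum} provides an $i\in J$ with $c_{J,i}\leq c_J/2$. For this $i$, \eqref{eq:rec} yields $c_J\leq2K2^{-b}c_{J\setminus\{i\}}$. Starting from $J=[r]$, we can remove at least $(1-2\delta)r$ blocks in this way. So for large $\ell$ the system is $\eta$-sound with
\[
\eta=(2K2^{-b})^{(1-2\delta)r}=O(2^{-(1-\epsilon/4)B}).
\]

\emph{Step 5: the gap.} Since $B\geq\sqrt g\,\ell$, we have $W=O(2^{\epsilon B/8})$. There are $2^B$ queries, and $|\cS|\leq2^{2B}W$. Apply Lemma~\ref{lem:embed} with $j=\lceil\epsilon B/2\rceil$. Then $d=\Theta(2^{(2+\epsilon/2)B})$ and $|\cS|=o(d)$, which gives the stated alphabet sizes. If $\Phi$ is satisfiable, then
\[
\UI\geq\frac{\epsilon B}{4}\log2\geq\frac{\epsilon}{10}\log d .
\]
If $\Phi$ is unsatisfiable, then
\[
\UI\leq\tfrac12W^22^j\eta=O(2^{-(1-\epsilon)B}).
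\]
For large $\ell$ this is at most $d^{-1/2+\epsilon}=\Omega(2^{-(1-7\epsilon/4)B})$.

The reduction is deterministic and takes time $O(2^{C_1B})$, where $C_1$ does not depend on $g$. Moreover $B\leq n_0/\sqrt g+r$. A polynomial-time distinguisher would thus decide 3-SAT in time $O(2^{C_2n_0/\sqrt g})$, with $C_2$ independent of $g$. Since $g$ can be arbitrarily large, this contradicts the corresponding version of ETH.
\end{proof}

\begin{theorem}\label{thm:np}
For every constant $L>1$, it is NP-hard to distinguish $\UI\geq L$ from $\UI\leq1/L$, even when $X$ is a function of $M$.
\end{theorem}

\begin{proof}
We use the following theorem of Petrank~\cite{Petrank}. For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

Given a graph and a constant $B$, let the queries be the tuples $s=(e_1,\dots,e_B)$ of oriented edges. A point $\omega$ specifies, for each $s$, a distribution on $B$-tuples of ordered pairs of distinct colors in $\F_3$. The $i$th pair colors the two ends of $e_i$. For each $i$, with the other edges fixed, we require that:
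\begin{itemize}
\item the law of the other $B-1$ pairs does not depend on $e_i$;
\item their joint law with the color of an end $v$ of $e_i$ depends only on $v$.
\end{itemize}
The answer $\sigma\in\F_3^B$ lists the colors of the tails. Take $\omega^0$ to be uniform.

If the graph has a proper coloring, apply an independent uniform permutation of the colors in each of the $B$ coordinates. The resulting random point has mean $\omega^0$, so the system is $1$-complete.

In the other case, fix $\omega$, an index $i$, the edges other than $e_i$, and a value of $(\sigma_1,\dots,\sigma_{i-1})$ of positive probability. After conditioning on this value, each vertex has a color distribution, and each edge couples the distributions of its ends so that the colors differ. Give each vertex its most likely color. Every monochromatic edge has an end whose most likely color has probability at most $1/2$. So the conditional collision probability of $\sigma_i$ is at most $1/2$ for at least a fraction $\gamma/2$ of the choices of $e_i$. It follows that
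\[
\E_s\coll(\sigma_1,\dots,\sigma_i)\leq(1-\tfrac\gamma4)\,\E_s\coll(\sigma_1,\dots,\sigma_{i-1}),
\]
and the system is $(1-\gamma/4)^B$-sound. Apply Lemma~\ref{lem:embed} with $W=1$, $j=\lceil2L\rceil$, and a constant $B\geq j$ such that $3^j(1-\gamma/4)^B\leq1/L$.
\end{proof}

\section{Properties}

\subsection{The Threshold for Both Definitions}

\begin{proposition}
Assume randomized ETH. The smallest $\gamma$ for which some randomized polynomial-time algorithm approximates $\UI$ with ratio $|\cX|^\gamma(\log nd)^{O(1)}$ is $\gamma=1/2$. The same holds for $\widehat{\UI}$, with $|\cM|$ in place of $|\cX|$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:alg} attains $\gamma=1/2$. The instances of Theorem~\ref{thm:eth} have $n\leq2d$. A smaller $\gamma$ would therefore give a ratio below $d^{1/2-\epsilon}$ on these instances, for some $0<\epsilon<1/2$, and would separate the two cases. The second definition is the first with $M$ and $X$ exchanged.
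\end{proof}

\subsection{Redundancy and Synergy}

The quantities $\UI$, $R_X$ and $S_X$ in~\eqref{eq:pid} are non-negative~\cite{GVG}, so each lies in $[0,\log d]$. The estimate $0$ thus has additive error at most $\log d$.

\begin{proposition}
Under ETH, no deterministic polynomial-time algorithm estimates any one of $\UI$, $R_X$, $S_X$ within additive error $\frac1{100}\log d$. Under randomized ETH, no randomized one does. Estimating any one of them within a constant additive error is NP-hard.
\end{proposition}

\begin{proof}
The left sides of~\eqref{eq:pid} can be computed to high precision in polynomial time, so it suffices to treat $\UI$. With $\epsilon=1/4$, the two cases of Theorem~\ref{thm:eth} differ by $\frac1{40}\log d-o(1)$. This exceeds twice the permitted error for large $d$. The last claim follows from Theorem~\ref{thm:np}.
\end{proof}

\subsection{Positivity}

In contrast, deciding whether $\UI>0$ takes only linear algebra, as is known from the study of perfect privacy~\cite{RG}. Since $\mu$ is strictly positive, \eqref{eq:post} shows that $\UI>0$ exactly when the kernel of the matrix $(p(y|m))_{y,m}$ is not contained in the kernel of $(p(x|m))_{x,m}$. This parallels the role of $\operatorname{Ker}\Sigma_{YM}$ in the Gaussian formula of~\cite{GVG}. The difficulty on finite alphabets comes from the requirement that posteriors be non-negative, which limits how far one can move along the kernel.

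\section{Discussion and Conclusions}

The exponent $1/2$ arises from a similar balance in both proofs. In the algorithm, either conditioning on a single constraint already gives an informative posterior, or many small perturbations can be added without violating any constraint. In the lower bound, $X$ must name both a query and a test of the answer. Each takes about $B$ bits, while the gap is about $2^B$.

Three questions remain open here. Is the ratio $d^{1/2-\epsilon}$ NP-hard, rather than only ETH-hard? Can Theorem~\ref{thm:alg} be made deterministic? What is the threshold when independence is relaxed to a bound on $I(T;Y)$, as suggested in~\cite{GVG}? Our reductions use exact independence to enforce linear equations, so they do not settle the relaxed problem.

\appendix

\subsection{Lemmas for the Algorithm}

We first maximize the Le Cam divergence
\[
F(\nu)=\sum_xq_x\psi(u_x(\nu)),\qquad\psi(u)=\frac{u^2}{2+u}.
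\]
For $u\geq-1$ we have
\begin{equation}\label{eq:compare}
\tfrac12\psi(u)\leq\phi(u)\leq6\,\psi(u)\log\max(2,1+u).
\end{equation}
For the left inequality, both functions and their first derivatives vanish at $0$, and $\phi''=1/(1+u)\geq4/(2+u)^3=\psi''/2$. For the right inequality, use $\phi\leq u^2\leq3\psi$ when $u\leq1$. When $u\geq1$, use $\phi\leq2u\log(1+u)$ and $u\leq3\psi$. We also need these immediate bounds:
\begin{align}
u^2&\leq6\psi(u)&&(-1\leq u\leq4),\label{eq:small}\\
u\leq\tfrac32\psi(u),\quad 2+u&\leq\tfrac94\psi(u)&&(u>4),\label{eq:large}\\
\min(u^2,1)&\leq3\psi(u)&&(u\geq-1).\label{eq:trunc}
\end{align}

\begin{lemma}\label{lem:round}
Let $\cQ$ be a nonempty polytope of probability vectors on $\cM$, given by $N$ rational linear inequalities that include $\nu(m)\geq0$ for all $m$. A randomized polynomial-time algorithm outputs $\nu\in\cQ$ such that, with probability at least $1/(64d)$,
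\[
F(\nu)\geq\frac{\max_{\cQ}F}{O(\sqrt d\log(Nd))}.
\]
\end{lemma}

\begin{proof}
We identify linear functionals with vectors, and write $\mathbf 1(\nu)=\sum_m\nu(m)$. Put the inequalities in the homogeneous form $\ell_j(\nu)\geq0$. After increasing $N$ by one, we may assume that $\mathbf 1$ is one of the $\ell_j$.

\emph{Step 1: a linear program.} Consider symmetric matrices $Q\in\R^{\cM\times\cM}$ with
\[
\mathbf 1^\top Q\mathbf 1=1,\qquad\ell_i^\top Q\ell_j\geq0\quad\text{for all }i,j.
\]
Each vector $Q\ell_j$ satisfies all the inequalities. It is therefore either zero or a positive multiple of a point $\nu^j\in\cQ$. One of these points is $\bar\nu=Q\mathbf 1$. Put $\bar u_x=u_x(\bar\nu)$ and $G_{xx'}=u_x^\top Qu_{x'}$. By linear programming, choose $Q$ to maximize
\[
v=\sum_xq_x\min(G_{xx},\,2+\bar u_x).
\]
For $\nu\in\cQ$ the matrix $\nu\nu^\top$ is feasible, and $\psi(u)\leq\min(u^2,2+u)$. Hence $v\geq\max_{\cQ}F$. We may assume $v>0$. Set
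\[
c=\lceil4\log(320Nd)\rceil,\qquad\tau=\frac{v}{c\lceil\sqrt d\,\rceil}.
\]
We will find a point with $F\geq\tau/768$. If some $\nu^j$ has $F(\nu^j)\geq\tau$, output it. From now on assume
\begin{equation}\label{eq:allsmall}
F(\nu^j)<\tau\quad\text{for all the points }\nu^j.
\end{equation}

\emph{Step 2: a random perturbation.} Let $\cX'=\{x:\bar u_x\leq4\}$, and let $\gamma_x=\max(0,\min(G_{xx},6))$. By~\eqref{eq:large} and~\eqref{eq:allsmall}, the symbols outside $\cX'$ contribute at most $9\tau/4\leq v/2$ to $v$. Thus
\begin{equation}\label{eq:gamma}
\sum_{x\in\cX'}q_x\gamma_x\geq v/2 .
\end{equation}
Put $\kappa_x=q_x/\tau$. Call $x\in\cX'$ \emph{light} if $\kappa_x\leq1/2$, and \emph{heavy} otherwise. Draw independent variables $\xi_x$, for $x\in\cX'$, as follows.
\begin{itemize}
\item For light $x$, let $\xi_x=1-\kappa_x$ with probability $\kappa_x$, and $\xi_x=-\kappa_x$ otherwise. Put $\Delta_x=1/2$ and $\pi_x=\kappa_x$.
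\item For heavy $x$, choose a rational $\Delta_x\in[\frac12\sqrt{\kappa_x},\sqrt{\kappa_x}]$, and let $\xi_x=\pm\Delta_x$ with equal probabilities. Put $\pi_x=1/2$.
\end{itemize}
In both cases $\E\xi_x=0$ and $\E\xi_x^2\leq\kappa_x$. The two values of $\xi_x$ are $2\Delta_x$ apart, each has probability at least $\pi_x$, and
\begin{equation}\label{eq:spread}
\pi_x\Delta_x^2\geq\kappa_x/8 .
\end{equation}
Define
\[
R=c\mathbf 1+\sum_{x\in\cX'}\xi_xu_x,\qquad\nu'=\frac{QR}{R(\bar\nu)} .
\]
Output $\nu'$ if it is defined and lies in $\cQ$. Otherwise output $\bar\nu$.

\emph{Step 3: feasibility.} Fix one of the points $\nu^j$, and abbreviate $u_x(\nu^j)$ to $u_x$. By~\eqref{eq:allsmall}, $\sum_x\kappa_x\psi(u_x)\leq1$.

If $x\in\cX'$ has $u_x>4$, then $\psi(u_x)>2$, so $x$ is light and $\xi_x\geq-\kappa_x$. By~\eqref{eq:large}, these symbols contribute at least $-3/2$ in total to $\sum\xi_xu_x$. Their contribution can be very large and positive, but feasibility needs only a lower bound.

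The remaining terms $\xi_xu_x$ have total variance at most $6$, by~\eqref{eq:small}. Each is at most $4$ in absolute value: for light $x$ we have $|\xi_x|\leq1$, and for heavy $x$ we have $\xi_x^2u_x^2\leq6$. Using $e^y\leq1+y+y^2$ for $|y|\leq1$, with $y=\pm\xi_xu_x/4$, the sum of these terms exceeds $c-2$ in absolute value with probability at most
\[
2e^{6/16}e^{-(c-2)/4}\leq5e^{-c/4}\leq\frac1{64Nd}.
\]

So, outside an event of probability $1/(64d)$, we have $R(\nu^j)>0$ for all $j$. The point $\bar\nu$ has no terms of the first kind, by the definition of $\cX'$, so we also have $2\leq R(\bar\nu)\leq2c$. By the symmetry of $Q$, $\ell_j(QR)=R(Q\ell_j)\geq0$ for all $j$, and $\mathbf 1(QR)=R(\bar\nu)$. Hence $\nu'\in\cQ$.

\emph{Step 4: value.} Let
\[
\beta_x=u_x(QR)=c\bar u_x+\sum_{x'\in\cX'}G_{xx'}\xi_{x'} .
\]
When Step 3 succeeds, $|u_x(\nu')|\geq|\beta_x|/(2c)$, and~\eqref{eq:trunc} gives
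\begin{equation}\label{eq:value}
F(\nu')\geq\frac1{12c^2}\sum_xq_x\min(\beta_x^2,c^2).
\end{equation}

For $x\in\cX'$ let $A_x$ be the event $|\beta_x|\geq\Delta_x\gamma_x$. Given all the variables except $\xi_x$, the two possible values of $\beta_x$ are at least $2\Delta_x\gamma_x$ apart. Hence $\Pr[A_x]\geq\pi_x$. Put $\theta=c^2\tau$ and
\[
w_x=\min(q_x\Delta_x^2\gamma_x^2,\ \theta/2),\qquad S=\sum_{x\in\cX'}w_x\mathbb I[A_x].
\]
We have $w_x\leq q_xc^2$. For light $x$ this holds because $\Delta_x^2\gamma_x^2\leq9$, and for heavy $x$ because $q_x>\tau/2$. So the sum in~\eqref{eq:value} is at least $S$.

We claim that $\E S\geq\theta/32$. Suppose that some $w_x$ equals $\theta/2$. Then $x$ is heavy, since a light symbol has $w_x\leq9\tau/2$, and so $\E S\geq\theta/4$. Otherwise \eqref{eq:spread}, the Cauchy--Schwarz inequality and~\eqref{eq:gamma} give
\[
\E S\geq\frac1{8\tau}\sum_{x\in\cX'}(q_x\gamma_x)^2\geq\frac{v^2}{32\tau d}\geq\frac\theta{32}.
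\]
Since $S\leq d\theta/2$ always, it follows that $\Pr[S\geq\theta/64]\geq1/(32d)$. With probability at least $1/(64d)$, this event occurs and Step 3 succeeds. Then~\eqref{eq:value} gives $F(\nu')\geq\tau/768$.
\end{proof}

\begin{lemma}\label{lem:kl}
For $\cQ$ as in Lemma~\ref{lem:round} and any integer $k\geq1$, a randomized algorithm runs in time polynomial in $k$ and the input length and outputs $\nu\in\cQ$ such that, with probability at least $1-2^{-k}$,
\[
D(\nu)\geq\frac{\max_{\cQ}D}{O(\sqrt d\,\log d\,\log(Nd))}.
\]
\end{lemma}

\begin{proof}
We produce a list of candidates, evaluate $D$ on each within a factor of two, and keep the best. The first candidates come from $64dk$ independent runs of Lemma~\ref{lem:round}.

Let $\nu^*$ attain $D^*=\max_{\cQ}D$, which we may assume is positive. By~\eqref{eq:compare} and the proof of Lemma~\ref{lem:round},
\[
\tau/1536\leq D^*\leq6v\log(1/\min_xq_x).
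\]
By trying polynomially many powers of two, we may therefore assume that we know a number $D_0\in[D^*,2D^*]$. Call $x$ \emph{rare} if $q_x\leq D_0/(100d)^2$. Write $r_x(\nu)=1+u_x(\nu)$. Since $\phi(r-1)\geq r$ for $r\geq e^2$, we have
\begin{equation}\label{eq:ratiobound}
r_x(\nu^*)\leq\max(e^2,D_0/q_x).
\end{equation}

Suppose first that the symbols that are not rare contribute at least half of $D(\nu^*)$. They have $r_x(\nu^*)\leq(100d)^2$, so~\eqref{eq:compare} gives $F(\nu^*)\geq D^*/(24\log(100d))$. Since $D\geq F/2$, a successful run of Lemma~\ref{lem:round} suffices.

Suppose instead that the rare symbols contribute at least half. Since $\phi(r-1)\leq r\log r+1$, \eqref{eq:ratiobound} gives
\[
\sum_{x\text{ rare}}q_xr_x(\nu^*)\log\frac{D_0}{q_x}\geq\frac{D_0}4-\sum_{x\text{ rare}}q_x\geq\frac{D_0}5 .
\]
Choose rational numbers $g_x$ between $\frac14\log(D_0/q_x)$ and $\frac12\log(D_0/q_x)$. Add to the list a point $\nu$ that maximizes the linear function $\sum_{x\text{ rare}}q_xr_x(\nu)g_x$ over $\cQ$. The maximum is at least $D_0/20$. Using $\phi(r-1)\geq rg-e^g$ on the rare symbols and $\phi\geq0$ on the others,
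\[
D(\nu)\geq\frac{D_0}{20}-\sum_{x\text{ rare}}\sqrt{q_xD_0}\geq\frac{D_0}{25}.\qedhere
\]
\end{proof}

\subsection{Lemmas for the Lower Bounds}

\begin{lemma}\label{lem:embed}
Given a query system with answers in $\F_f^B$ and integers $W\geq1$ and $1\leq j\leq B$, one can construct in polynomial time a rational table $p(m,x,y)$ with the following properties. The variable $X$ is a function of $M$, and
\[
d=|\mathcal I|(f^B-1)f^j+1,\quad n=d-1+|\cS|,\quad|\cY|\leq2n .
\]
If the system is $W$-complete, then $\UI\geq\frac j2\log f$. If it is $\eta$-sound, then $\UI\leq\frac12W^2f^j\eta$.
\end{lemma}

\begin{proof}
Rescale so that the points of $\cZ$ are probability vectors. Identify $\F_f^B$ with the field of order $f^B$. For a nonzero field element $w$, let $H_w(\sigma)$ be the first $j$ coordinates of $w\sigma$. Each $H_w$ is linear and surjective. For $\sigma\neq\sigma'$ and uniform $w\neq0$,
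\[
\Pr[H_w(\sigma)=H_w(\sigma')]=\frac{f^{B-j}-1}{f^B-1}\leq f^{-j}.
\]

Let $\cX_0$ be the set of triples consisting of a query, a nonzero $w$ and an element of $\F_f^j$. Let $\upsilon$ be the uniform law on $\cX_0$. For $\omega\in\cZ$, let $\Gamma\omega$ be the law of $(s,w,H_w(\sigma))$, where $s$ and $w$ are independent and uniform and $\sigma\sim\omega_s$. The map $\Gamma$ is linear, $\Gamma\omega^0=\upsilon$, and
\begin{equation}\label{eq:lhl}
\begin{split}
\chi^2(\Gamma\omega\|\upsilon)&=f^j\,\E_{s,w}\coll(H_w(\sigma))-1\\
&\leq f^j\,\E_s\coll(\omega_s).
\end{split}
\end{equation}

Let $\cM$ be the disjoint union of $\cX_0$ and $\cS$, with $\mu=\frac12(\upsilon,\omega^0)$. Let $X=M$ if $M\in\cX_0$, and let $X$ be an erasure symbol otherwise. To define $Y$, consider the subspace
\[
\mathcal H=\{(W\Gamma h,h):Ah=0\}\subseteq\R^{\cM}.
\]
Since $\omega^0$ is strictly positive, every $h$ with $Ah=0$ is a multiple of a difference of two points of $\cZ$. So $h$ and $\Gamma h$ both have coordinate sum zero. Take a rational basis $v_1,\dots,v_e$ of $\mathcal H^\perp$ with entries in $[-1,1]$, and set
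\[
\Pr[Y=(i,\pm)\mid M=m]=\frac{1\pm v_i(m)}{2e}.
\]
A probability vector $\nu$ lies in $\cP$ exactly when $\nu-\mu\in\mathcal H$. Thus $\cP$ consists of the non-negative vectors
\[
\nu=\tfrac12(\upsilon+W\Gamma h,\ \omega^0+h),\qquad Ah=0,
\]
and for such a vector $D(\nu)=\frac12D_{\mathrm{KL}}(\upsilon+W\Gamma h\,\|\,\upsilon)$.

Suppose that the system is $\eta$-sound. For any $\nu\in\cP$ we have $\omega^0+h\in\cZ$. Relative entropy is at most the $\chi^2$ divergence, so~\eqref{eq:lhl} gives
\[
D(\nu)\leq\tfrac12W^2\chi^2(\Gamma(\omega^0+h)\|\upsilon)\leq\tfrac12W^2f^j\eta .
\]
By~\eqref{eq:post}, the same bound holds for $\UI$.

Suppose that the system is $W$-complete, and take $h=(\tilde\omega-\E\tilde\omega)/W$. Then $Ah=0$, $\E h=0$, and $\omega^0+h\geq\omega^0-\E\tilde\omega/W\geq0$. Since $\Gamma\E\tilde\omega=\upsilon$, we have $\upsilon+W\Gamma h=\Gamma\tilde\omega$. This law is uniform on a fraction $f^{-j}$ of $\cX_0$. So the corresponding $\nu$ is a random point of $\cP$ with mean $\mu$ and $D(\nu)=\frac j2\log f$. Now apply~\eqref{eq:post}.
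\end{proof}

\begin{lemma}\label{lem:pseudo}
In the setting of Theorem~\ref{thm:eth}, suppose that $\Phi$ is unsatisfiable. Then every pseudo-assignment of level $k+2$ satisfies
\[
\E_{a_1,\dots,a_k}\coll(z(a_1),\dots,z(a_k))\leq(11/12)^k,
\]
where the $a_i$ are independent and uniform in $\F_2^g$.
\end{lemma}

\begin{proof}
First let $k=1$, so that the level is $3$. Call $a\in\F_2^g$ \emph{fixed} if $z(a)$ takes some value with probability greater than $5/6$. Suppose that more than half of the vectors are fixed. Then for every group $I$ there is an $a$ such that $a$ and $a+e_I$ are both fixed. By linearity on their span, $z(e_I)$ takes some value $z^*_I$ with probability greater than $2/3$.

A clause involves at most three groups. On the span of their basis vectors, $z(e_I)=z_I^*$ holds for all of these groups at once with positive probability. Since $z$ is legal, the values $z^*_I$ satisfy the clause. They therefore satisfy $\Phi$, which is a contradiction.

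So at least half of the vectors are not fixed, and each of them has $\coll(z(a))\leq5/6$. Hence $\E_a\coll(z(a))\leq11/12$.

For general $k$, let $0\leq i<k$. Fix $a_1,\dots,a_i$, with span $V$, and a value $\beta$ of $z|_V$ that has positive probability. For each $U$ with $\dim U\leq3$, condition $\pi_{U+V}$ on $z|_V=\beta$ and restrict to $U$. This is a pseudo-assignment of level $3$, so
\[
\E_a\coll(z(a)\mid z|_V=\beta)\leq11/12 .
\]
Multiply by $\Pr[z|_V=\beta]^2$, sum over $\beta$, and average over $a_1,\dots,a_i$. Each additional vector thus multiplies the mean collision probability by at most $11/12$.
\end{proof}

\end{document}
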